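\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\mm}{\mathfrak m}
\newcommand{\sss}{\mathfrak s}
\newcommand{\nn}{\mathfrak n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{\langle\!\langle}
\newcommand{\dr}{\rangle\!\rangle}
\begin{document}

\begin{center}
{\Large\bf Langevin time as a geodesic distance:\\[1mm]
from Dyson's Brownian motion to Brownian surfaces}
\end{center}
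\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
We study the stationary Langevin dynamics of the eigenvalues of an $N\times N$ Hermitian matrix ($\beta=2$). Near the spectrum, the potential is a subcritical polynomial whose Feynman diagrams have non-negative weights. We prove that the multi-time cumulants of the traces have a $1/N$ expansion to all orders, and we identify the coefficients. They count the same maps as at equilibrium, each multiplied by the probability that the observation times form a $1$-Lipschitz function for first-passage percolation on the map. We then let the potential approach a critical point, assuming that the limit is not even or that all the potentials are even. In every genus, the normalized coefficients converge to the corresponding probability for the metric of the Brownian surface of that genus. The one exception is the planar covariance, which needs another normalization and converges to a multiple of $1/\sinh^2$. This proves, order by order in $1/N$, a precise form of the identification of stochastic time with geodesic distance proposed in two-dimensional quantum gravity.
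\end{quote}

\tableofcontents

\section{Introduction}

We first describe the model (\S0.1) and recall what its equilibrium constraints count (\S0.2). The results are stated in \S0.3.

\subsection{Dyson's Brownian motion}

Let $V$ be a smooth potential, equal to a positive multiple of $x^2$ outside a compact set. Consider the system
\begin{equation}\label{eq:DBM}
d\lambda_i=\sqrt{2/N}\,dB_i+\Big(\frac2N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-V'(\lambda_i)\Big)dt,\qquad i=1,\dots,N,
\end{equation}
where the $B_i$ are independent standard Brownian motions. It is the spectral projection of the Hermitian diffusion $d\mathbf M=\sqrt{2/N}\,d\mathbf B-V'(\mathbf M)dt$. We always take the stationary solution, indexed by $t\in\R$. Its law at a fixed time is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-NV(\lambda_i)}d\lambda$. The observables are
\[
\pi_\ell(t)=\sum_i\lambda_i(t)^\ell,\qquad p_\ell=\pi_\ell/N,
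\]
and $\langle\,\cdots\rangle_c$ denotes a joint cumulant.

Unterberger \cite{Unt1} introduced a generating functional for the multi-time correlations of the $\pi_\ell$, and looked for dynamical analogues of the Virasoro constraints. His constraints come from Schr\"odinger--Virasoro invariance, and concern a functional from which the non-linear term of the equation of motion has been removed. At equilibrium, the Virasoro constraints owe much of their importance to the fact that their solution counts surfaces, and describes two-dimensional gravity near a critical point. We ask the same two questions about the full non-linear dynamics. What do its correlations count, and what is their critical limit?

\subsection{Equilibrium constraints and maps: a reminder}

Fix $\nu\ge3$ and let
\[
U(x)=\frac{x^2}2-\sum_{j=3}^{\nu}g_j\frac{x^j}j,\qquad g_j\ge0,\quad g_\nu>0 .
\]
A \emph{map} is a connected graph cellularly embedded in a closed oriented surface. For positive integers $\ell=(\ell_1,\dots,\ell_k)$, let $\mathcal M_h(\ell)$ be the set of maps of genus $h$ with distinct marked vertices $v_1,\dots,v_k$ of degrees $\ell_1,\dots,\ell_k$, each carrying a distinguished half-edge. The other vertices have degrees in $[3,\nu]$, and the weight $w(\mm)$ is the product of their $g_{\deg v}$. The Virasoro constraints are Tutte's equations for these maps, and the total weight of $\mathcal M_h(\ell)$ is the coefficient of $N^{2-2h-k}$ in the equal-time cumulant \cite{BIPZ,EM,BG,Eyn}.

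Let $m_\ell$ be the total weight for $h=0$, $k=1$, with $m_0=1$, and let $G(z)=\sum_{\ell\ge0}m_\ell z^{-\ell-1}$. The planar solution \cite{BIPZ,BDG1,Eyn} is as follows. Define power series $R,S$ in the $g_j$, with non-negative coefficients, by
\begin{equation}\label{eq:RS}
S=\sum_jg_j[u^0](u+S+R/u)^{j-1},\qquad R=1+\sum_jg_j[u^{-1}](u+S+R/u)^{j-1}.
\end{equation}
With $a=S-2\sqrt R$ and $b=S+2\sqrt R$,
\begin{gather}
y(z):=U'(z)-2G(z)=M(z)\sqrt{(z-a)(z-b)},\label{eq:y}\\
M(z)=\int_a^b\frac{U'(z)-U'(x)}{z-x}\,\frac{dx}{\pi\sqrt{(x-a)(b-x)}}.\nonumber
\end{gather}
Since $S\ge0$, the arcsine law on $[a,b]$ has non-negative moments. Hence \emph{$1-M$ is a polynomial of degree $\nu-2$ with non-negative coefficients}.

\begin{Definition}\label{def:sub}
\begin{itemize}
\item[(i)] $U$ is \emph{subcritical} if the series $R,S$ converge and $M(b)>0$. Then $M$ has a unique zero $z_*>b$, and we define the \emph{rate} $\omega:=-\frac12y'(z_*)>0$.
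\item[(ii)] A \emph{critical sequence} is a sequence of subcritical potentials along which the $g_j$, $a$ and $b$ converge, $\lim g_\nu>0$ and $M(b)\to0$. We also require that the limiting potential is not even, or else that all the potentials are even (the \emph{even case}).
\end{itemize}
\end{Definition}

Along a critical sequence $\omega\to0$ (\S4.1). The quantity $1-M(b)$ is the Perron eigenvalue of the Jacobian of the right-hand side of (\ref{eq:RS}). So one gets a critical sequence from any couplings by multiplying them by a factor which increases to the radius of convergence of $R,S$. The standard examples are the cubic potential with $g_3^2\uparrow1/(12\sqrt3)$ and the even quartic potential with $g_4\uparrow1/12$.

If $U$ is subcritical, then $M>0$ on $[a,b]$, and $G$ is the Stieltjes transform of a probability measure $\rho_{eq}$ on $[a,b]$. The polynomial $U$ itself is not confining. We call $V$, as in \S0.1, a \emph{completion} of $U$ if $V=U$ near $[a,b]$ and $V(x)-2\int\log|x-x'|\rho_{eq}(dx')$ is strictly larger outside $[a,b]$ than on $[a,b]$. Completions exist, because the derivative $y$ of this function is positive just to the right of $b$ and negative just to the left of $a$. The equilibrium measure of a completion is $\rho_{eq}$.

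\subsection{Results of the article}

Give the edges of a map independent exponential lengths of mean $1$, and let $d$ be the resulting shortest-path (first-passage) distance. For $t\in\R^k$ define
\begin{equation}\label{eq:C}
C_h(\ell;t):=\sum_{\mm\in\mathcal M_h(\ell)}w(\mm)\;\PP\big(d(v_i,v_j)>|t_i-t_j|\ \text{ for all }i\ne j\big).
\end{equation}

\begin{Theorem}[dynamical topological expansion]\label{th:A}
Let $U$ be subcritical and let $V$ be a completion of $U$. Then the series (\ref{eq:C}) converge. For all fixed $k,\ell,t$ and $h_0$, the stationary solution of (\ref{eq:DBM}) satisfies
\[
\big\langle\pi_{\ell_1}(t_1)\cdots\pi_{\ell_k}(t_k)\big\rangle_c=\sum_{h=0}^{h_0}N^{2-2h-k}\,C_h(\ell;t)+O(N^{-2h_0-k}).
\]
\end{Theorem}

The critical limit involves the \emph{Brownian surface} of genus $h$. Take a uniform rooted bipartite quadrangulation of genus $h$ with $n$ faces, with its graph distance multiplied by $(9/8n)^{1/4}$ and the uniform measure on its vertices. By \cite[Theorem 1]{BM} it converges in law, for the Gromov--Hausdorff--Prokhorov topology, and the limit is by definition the Brownian surface of unit area. Let $D$ be its metric, and let $x_1,\dots,x_k$ be independent points drawn from its area measure. For $2h+k\ge3$, let $\mathcal A$ be an independent Gamma variable of unit scale and shape
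\[
\gamma:=k+\tfrac52(h-1)>0,
\]
and put
\begin{equation}\label{eq:Psi}
\Psi_{h,k}(T):=\PP\big((2\mathcal A)^{1/4}D(x_i,x_j)>|T_i-T_j|\ \text{ for all }i\neq j\big).
\end{equation}
The area measure and the law of $\mathcal A$ have no atoms. Hence $\Psi_{h,k}$ is continuous and $\Psi_{h,k}(0)=1$.

\begin{Theorem}[critical dynamics]\label{th:B}
Consider a critical sequence. Fix $h\ge0$, $k\ge2$ and $\ell$, with $\sum\ell_i$ even in the even case.
\begin{itemize}
\item[(i)] If $(h,k)\ne(0,2)$, then $C_h(\ell;0)$ is of order $\omega^{-4\gamma}$, and for every $T\in\R^k$
\[
\frac{C_h(\ell;T/\omega)}{C_h(\ell;0)}\longrightarrow\Psi_{h,k}(T).
\]
\item[(ii)] If $(h,k)=(0,2)$, there is $c>0$ such that $\omega^{-2}C_0(\ell;T/\omega)\to c/\sinh^2(T_1-T_2)$ whenever $T_1\ne T_2$.
\end{itemize}
\end{Theorem}

Thus the critical dynamics is universal, and its scaling functions are given by Brownian geometry. In (i) the potential enters only through the time unit $1/\omega$, and $2\omega$ is the curvature of the effective potential at the top of its barrier. For the cubic potential $24\,\omega^4\sim1-12\sqrt3\,g_3^2$, so the exponent of the relaxation time is the inverse of the Hausdorff dimension $4$ of Brownian surfaces.

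Theorem \ref{th:B} is also a statement about maps. Let $h\ge1$ and sample $\mm\in\mathcal M_h(\ell_1,\ell_2)$ with probability proportional to $w(\mm)$. Along any critical sequence, $\omega\,d(v_1,v_2)$ then converges in law to $(2\mathcal A)^{1/4}D(x_1,x_2)$.

\subsection{Earlier work and perspectives}

The idea that Langevin time measures a distance comes from physics. Ishibashi and Kawai \cite{IK} wrote a Hamiltonian for the evolution of loops with geodesic distance. Jevicki and Rodrigues \cite{JR} recognized it as a continuum limit of the Fokker--Planck Hamiltonian of the matrix model, and Watabiki \cite{Wat} obtained it by peeling triangulations; see also \cite{ALWZ}. These works compare formal continuum equations. The function in Theorem \ref{th:B}(ii) is the tail of the two-point function of Ambj\o rn and Watabiki \cite{AW}.

Peeling was later understood as first-passage percolation. Ambj\o rn and Budd \cite{AB} computed the two- and three-point functions of planar cubic maps with exponential lengths, and Budd \cite{Bud} derived the expected scaling constants for general planar weights. Curien and Le Gall \cite{CLG} proved that planar cubic maps with exponential lengths converge to the Brownian sphere, in a sense stronger than ours. Given Theorem \ref{th:A}, the planar cubic case of Theorem \ref{th:B} is essentially contained in \cite{AB,CLG}. On the matrix side, Gaussian space-time fluctuations in a general convex potential were obtained in \cite{Unt2}. To our knowledge Theorem \ref{th:A} is new, and so is Theorem \ref{th:B}(i) in positive genus or for non-cubic potentials.

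Our proof borrows two further ideas. The cubic Langevin equation is the Riccati equation of a Schr\"odinger operator with white noise potential; see \cite{AD,Fyo}. Distances in quadrangulations can be computed by Miermont's bijection and a reduction to schemes \cite{Mie,CMS,BoG,Gui}.

We take $N\to\infty$ first and approach the critical point afterwards, so the non-perturbative double scaling limit is not treated. Neither is $\beta\ne2$, where non-orientable surfaces should appear. For maps we obtain the probabilities (\ref{eq:Psi}), and we do not claim convergence of the whole metric space.

\subsection{Outline of the article}

Section 1 shows that the series (\ref{eq:C}) solve the equations of motion, and Section 2 proves Theorem \ref{th:A}. Section 3 identifies the critical limit for the cubic potential and the observable $\pi_1$. Section 4 shows that this limit depends neither on the potential nor on the observable, which proves Theorem \ref{th:B}. A lemma on Green functions is proved in the appendix.

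\section{A short computational introduction}

\subsection{Two examples}

Let first $V=x^2/2$. Then $\mathbf M$ is an Ornstein--Uhlenbeck process. In Wick's formula, an edge joining $v_i$ to $v_j$ carries the factor $e^{-|t_i-t_j|}$, which is the probability that its length exceeds $|t_i-t_j|$. The product over the edges is the probability in (\ref{eq:C}).

Next consider $f(t)=N\langle\pi_1(t)\pi_1(0)\pi_1(0)\rangle_c$, $t\ge0$, to first order in $g_3$. It\^o's formula gives $f'=-f+2g_3e^{-2t}$ and $f(0)=2g_3$, so $f=2g_3(2e^{-t}-e^{-2t})$. On the other side there are two maps, both tripods. If $e_1,e_2,e_3$ are the lengths of the legs, then indeed $\PP(e_1+\min(e_2,e_3)>t)=2e^{-t}-e^{-2t}$.

\subsection{The general case}

Where $V=U$, the generator of (\ref{eq:DBM}) acts on polynomials in $p_1,p_2,\dots$ (with $p_0=1$, $\partial_\ell=\partial/\partial p_\ell$) as
\begin{equation}\label{eq:L}
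L=\sum_{\ell\ge1}\ell\Big(-p_\ell+\sum_jg_jp_{\ell+j-2}+\sum_{r+s=\ell-2}p_rp_s\Big)\partial_\ell+\frac1{N^2}\sum_{\ell,\ell'\ge1}\ell\ell'\,p_{\ell+\ell'-2}\,\partial_\ell\partial_{\ell'} .
\end{equation}
Let $\dl\prod_ip_{\ell_i}(t_i)\dr$ be the moments, formal series in the $g_j$, whose cumulants are $\sum_hN^{2-2h-2k}C_h(\ell;t)$. They are sums over possibly disconnected maps, each component of which contains a marked vertex.

\medskip\noindent\textbf{The burning step.} Let $I$ be a set of marked vertices, of total degree $n$. Light a fire at $I$ and let it advance at unit speed along all $n$ half-edges. Let $\tau$ be the first time at which an edge is entirely burnt, and $e$ the half-edge responsible. If this edge burns from both ends, choose $e$ by a fair coin. By the lack of memory of the exponential law, $\tau$ is exponential of rate $n$, the half-edge $e$ is uniform, the unburnt parts of the other edges are exponential of mean $1$, and all these variables are independent.

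Let $\mm/e$ be obtained by contracting $e$, and let $\ell$ be the degree of the vertex of $e$. There are four cases.
\begin{itemize}
\item[(a)] $e$ leads to an unmarked vertex of degree $j$. The degree becomes $\ell+j-2$.
\item[(b)] $e$ is a loop. The vertex splits into two vertices of $I$, of degrees $r+s=\ell-2$.
\item[(c)] $e$ leads to another vertex of $I$, of degree $\ell'$. They merge into one of degree $\ell+\ell'-2$.
\item[(d)] $e$ leads to a marked vertex outside $I$.
\end{itemize}
For fixed $e$, contraction in the cases (a), (b), (c) is Tutte's bijection \cite[Chapter 1]{Eyn}. After summation over $e$, it produces the three positive terms of (\ref{eq:L}).

\begin{Lemma}[equation of motion]\label{lem:EM}
Let $F$ be a polynomial in the $p_\ell$, and let $F'$ be $1$ or a product of observables at times $\le s$. Then $t\mapsto\dl F(t)F'\dr$ is continuous on $[s,\infty)$, and
\begin{equation}\label{eq:EM}
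\partial_t\dl F(t)F'\dr=\dl(LF)(t)F'\dr,\qquad t>s .
\end{equation}
These properties, together with $\dl1\dr=1$ and invariance under time translations, characterize the formal moments.
\end{Lemma}

\begin{proof}
Let $F$ be a monomial, $I$ the set of its vertices, and $P_\mm(t)$ the probability in (\ref{eq:C}). The event requires $d(I,v_j)>t-t_j$ for every $v_j\notin I$. Given this, a path from $v_j$ to $v_{j'}$ through $I$ is longer than $2t-t_j-t_{j'}\ge|t_j-t_{j'}|$. So the event is unchanged if the vertices of $I$ are glued together.

Burning for a time $u\le\min(\tau,t-s)$ decreases each $d(I,v_j)$ by $u$ and does not affect the paths which avoid $I$. It therefore amounts to replacing $t$ by $t-u$. If $\tau<t-s$ and case (d) occurs, the event fails. Hence
\[
P_\mm(t)=e^{-n(t-s)}P_\mm(s)+\int_0^{t-s}e^{-nu}\sum_{e\text{ of type (a), (b), (c)}}P_{\mm/e}(t-u)\,du .
\]
Summing over $\mm$ gives the integrated form of (\ref{eq:EM}).

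For uniqueness, note that every term of $LF+nF$ has a factor $g_j$ or has total degree $n-2$. Equal-time moments satisfy $\dl LF\dr=0$, so they are determined by induction on the order in $g$ and on $n$. The same induction, applied to (\ref{eq:EM}), adds the later times one by one.
\end{proof}

\section{The large $N$ expansion}

We prove Theorem \ref{th:A} by expanding the true moments and the formal moments around the same linearized flow.

\subsection{The linearized flow}

Put $q_\ell=p_\ell-m_\ell$, and $q_\ell=0$ for $\ell\le0$. The $m_\ell$ solve the planar Tutte equation, so $L=L_0+L_1+N^{-2}L_2$, where $L_0$ and $L_1$ are the derivations given by
\[
L_0q_\ell=\ell\Big(-q_\ell+\sum_jg_jq_{\ell+j-2}+2\sum_sm_sq_{\ell-2-s}\Big),\qquad L_1q_\ell=\ell\sum_{r+s=\ell-2}q_rq_s ,
\]
and $L_2$ is the second-order part. In this section the \emph{degree} of a monomial is its number of factors $q_\ell$. The operator $L_1$ raises the degree by one and $L_2$ lowers it by at most two. Both have non-negative coefficients and kill constants.

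Let $\|F\|_r$ be the $\ell^1$ norm in which $q_{\ell_1}\cdots q_{\ell_n}$ has norm $r^{\ell_1+\dots+\ell_n}$. We use series $F$ of bounded degree with $\|F\|_r<\infty$ for all $r<z_*$. Since $m_\ell\le b^\ell$, we have $\|L_iF\|_r\le C\|F\|_{r'}$ for $b<r<r'<z_*$.

In the basis $r^{-\ell}q_\ell$, the matrix of $L_0$ has diagonal entries $-\ell$ and non-negative off-diagonal entries. Its row sums are at most
\[
\ell\Big(-1+\sum_jg_jr^{j-2}+2\sum_sm_sr^{-s-2}\Big)=-\ell\,y(r)/r ,
\]
and $c_r:=y(r)/r$ is positive on $(b,z_*)$. This is where subcriticality is used. So $L_0$ generates a Markov chain on the positive integers which is killed with probability at least $c_r$ at each jump. Let $\cT_t$ be its semigroup, extended multiplicatively to series. Then $\partial_t\cT_tF=L_0\cT_tF$, and if $F_0$ is the constant term of $F$,
\begin{equation}\label{eq:decay}
\|\cT_tF-F_0\|_r\le e^{-c_rt}\|F\|_r .
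\end{equation}
Expanding in the number of jumps shows that the entries of $\cT_t$ are power series in the $g_j$ with non-negative coefficients.

\subsection{Proof of Theorem \ref{th:A}}

We use two facts about the equilibrium law, each valid outside an event of probability $O(e^{-cN})$. The empirical measure is within Wasserstein distance $N^{-1/4}$ of $\rho_{eq}$ \cite{MM}. All eigenvalues lie in any given neighbourhood of $[a,b]$, by the large deviation bound for extreme eigenvalues \cite{BG}.

Fix $r_0\in(b,z_*)$ and recall that $|a|\le b$. Choose a smooth compactly supported $\vartheta$ with $|\vartheta|\le r_0$ and $\vartheta(x)=x$ near $[a,b]$. We evaluate series $F$ at $q_\ell=N^{-1}\sum_i\vartheta(\lambda_i)^\ell-m_\ell$. This cut-off changes the moments by exponentially small amounts, since the moments of the $\pi_\ell$ grow at most polynomially in $N$. Let $r>r_0$. The first fact gives
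\begin{equation}\label{eq:apriori}
\E|F|\le CN^{-n/4}\|F\|_r\quad\text{if all monomials of $F$ have degree}\ge n .
\end{equation}

Apply the true generator to $F$. The result is bounded by $C\|F-F_0\|_r$ uniformly in $N$, because the interaction enters only through divided differences of the functions $(\vartheta^\ell)'$. It equals $LF$ when all eigenvalues are close to $[a,b]$. It\^o's formula for $(\cT_{t-u}F)(u)$, the second fact and (\ref{eq:decay}) give
\begin{equation}\label{eq:Duh}
\E[F(t)F']=\E[(\cT_{t-s}F)(s)F']+\int_s^t\E\big[\big((L_1+N^{-2}L_2)\cT_{t-u}F\big)(u)\,F'\big]du+O(e^{-cN}\|F\|_r)
\end{equation}
for any bounded function $F'$ of the trajectory before time $s$, uniformly in $t\ge s$. If $F'=1$ we may let $s\to-\infty$, and the first term becomes $F_0$.

Order the times so that $t_1\ge\dots\ge t_k$, and expand $\E\prod q_{\ell_i}(t_i)$ as follows. Apply (\ref{eq:Duh}) to the latest factor, with $s$ the next observation time, or $s=-\infty$ if there is none. In the first term, absorb the factor observed at time $s$ into $F$. Repeat with every term until it is a constant or has received $n$ operators $L_1,L_2$. This takes finitely many steps. All time integrals converge by (\ref{eq:decay}), if we decrease the radius slightly at each step.

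A term with $n_1$ operators $L_1$ and $n_2=n-n_1$ operators $L_2$ carries the factor $N^{-2n_2}$ and has degree at least $n_1-2n_2$. By (\ref{eq:apriori}) it is $O(N^{-n/4})$. Therefore
\[
\E\prod_iq_{\ell_i}(t_i)=D_n(N^{-2})+O(N^{-n/4}),
\]
where the polynomial $D_n$ collects the constant terms. Its coefficients are power series in the $g_j$ with non-negative coefficients, and their sums are $O(r^{\sum\ell_i})$ for every $r>b$.

By Lemma \ref{lem:EM}, the formal moments satisfy (\ref{eq:Duh}) without error term, at each order in $g$. The formal moment of a product of $n$ factors $q_\ell$ is $O(N^{-n})$. Indeed a component of genus $h$ with $k'$ marked vertices carries $N^{2-2h-2k'}$, and centring removes the components with $(h,k')=(0,1)$. The same expansion thus shows that $\dl\prod q_{\ell_i}(t_i)\dr$ and $D_n$ have the same coefficient of $N^{-2j}$ for $2j<n/4$.

These coefficients are series with non-negative terms, so the formal identity is an identity of sums. As $n$ is arbitrary, passing from moments to cumulants proves the theorem. We also obtain
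\begin{equation}\label{eq:radius}
0\le C_h(\ell;t)\le C_h(\ell;0)=O(r^{\ell_1+\dots+\ell_k})\qquad\text{for every }r>b.
\end{equation}

\section{The space-time geometry of the cubic model}

In this section $U=x^2/2-gx^3/3$ and $C_h(t):=C_h(1,\dots,1;t)$. Put $\kappa=1/(2R)$. Then (\ref{eq:RS}) and (\ref{eq:y}) give $M(z)=2\kappa-g(z-S)$ and
\begin{equation}\label{eq:cubic}
1-2gS=2\kappa,\qquad 4\omega^2=6\kappa^2-\tfrac12,\qquad g^2=\tfrac\kappa4-\kappa^3=2\kappa(\kappa^2-\omega^2).
\end{equation}
The critical point is $\kappa^2=1/12$, $g_c^2=1/(12\sqrt3)$, and $1-g^2/g_c^2\sim24\,\omega^4$.

We fix $k\ge2$ and $h$ with $\chi:=2h+k-2\ge1$, so that $4\gamma=5\chi-k$. Vectors of $\R^k$ modulo common translations are identified with $\R^{k-1}$ by setting the last coordinate to $0$.

\begin{Proposition}\label{prop:cubic}
As $g\uparrow g_c$, the quantity $\omega^{4\gamma}C_h(0)$ has a positive finite limit, and for $\varphi\in C_c^\infty(\R^{k-1})$
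\[
\int\varphi(T)\,\frac{C_h(T/\omega)}{C_h(0)}\,dT\longrightarrow\int\varphi\,\Psi_{h,k}.
\]
\end{Proposition}

The proof writes $C_h$ as a sum over a second family of maps, with $k$ faces and with labels. Quadrangulations have a representation of the same kind, and we compare the two.

\subsection{From the Riccati equation to labelled maps}

A \emph{labelled map} is a map of genus $h$ with $k$ numbered faces, a real label $x_e$ on each edge and a real label $s_c$ on each corner. If the corner $c$ lies between the edges $e$ and $e'$, we require $s_c<x_e\wedge x_{e'}$. We weight labelled maps by
\begin{equation}\label{eq:lab}
\frac1{|\mathrm{Aut}|}\prod_e2g^2\,dx_e\prod_ce^{s_c-(x_e+x_{e'})/2}\,ds_c .
\end{equation}
Let $\alpha_i$ be the smallest corner label in the $i$-th face.

\begin{Lemma}\label{lem:dual}
The image of (\ref{eq:lab}) under $(\alpha_1,\dots,\alpha_k)$ is $g^kC_h(\alpha)\,d\alpha$.
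\end{Lemma}

\begin{proof}
The Dirichlet Green function of $-\partial^2+\frac14$ on $(\alpha,\infty)$ is
\[
K_\alpha(x,x')=\int_\alpha^{x\wedge x'}e^{s-(x+x')/2}\,ds .
\]
Let $\eta$ be a Hermitian white noise with covariance $\langle\eta_{ij}(x)\eta_{i'j'}(x')\rangle=\frac2N\delta_{ij'}\delta_{ji'}\delta(x-x')$. Consider the formal series
\[
\mathbf M(\alpha)=\sum_{n\ge1}g^{n-1}\int_{(\alpha,\infty)^n}e^{\alpha-(x_1+x_n)/2}\,\eta(x_1)K_\alpha(x_1,x_2)\eta(x_2)\cdots K_\alpha(x_{n-1},x_n)\eta(x_n)\,dx .
\]
We define expectations of products of its entries by Wick's rule. Each pairing gives an absolutely convergent integral. It is continuous in the parameters $\alpha$ and invariant under their common translation.

Suppose that some factors share the parameter $\alpha$ and that all others have larger parameters. Apply $-\partial_\alpha$. Since $-\partial_\alpha K_\alpha(x,x')=e^{\alpha-(x+x')/2}$, differentiating the kernels replaces one factor $\mathbf M$ by $-\mathbf M+g\mathbf M^2$. Differentiating the domain sets the variable of one Wick pair equal to $\alpha$. Both members of that pair must belong to factors with parameter $\alpha$. Both factors must have $n=1$, because $K_\alpha(\alpha,\cdot)=0$. So the boundary terms replace an unordered pair $\mathbf M_{ij},\mathbf M_{i'j'}$ by $\frac2N\delta_{ij'}\delta_{ji'}$.

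Together these terms form the generator of $d\mathbf M=\sqrt{2/N}\,d\mathbf B-U'(\mathbf M)dt$, which acts on traces as $L$. By the uniqueness in Lemma \ref{lem:EM}, with $t=-\alpha$, the joint cumulant of the $\Tr\mathbf M(\alpha_i)$ is $\sum_hN^{2-2h-k}C_h(-\alpha)$. Note that $C_h(-\alpha)=C_h(\alpha)$.

Now read the same cumulant as a sum over connected gluings of $k$ polygons whose sides are the factors $\eta$. Each edge carries $2/N$ and each vertex carries $N$, which gives the power $N^{2-2h-k}$. The $i$-th polygon has one corner with label $\alpha_i$, and its other corners have labels above $\alpha_i$. Multiplying by $g^k$ gives (\ref{eq:lab}).
\end{proof}

\subsection{Reduction to schemes}

Remove repeatedly the vertices of degree $1$ from a labelled map. What remains is its \emph{core}. Replacing the chains of vertices of degree $2$ by single edges gives its \emph{scheme}, a map of genus $h$ with $k$ faces and all degrees at least $3$. A scheme with $\mathsf v$ vertices has $\mathsf e=\mathsf v+\chi$ edges, and $\mathsf v\le2\chi$ with equality exactly when it is cubic. In particular there are finitely many schemes.

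We root the scheme at a half-edge, divide by $2\mathsf e$, and fix translations by giving the label $0$ to the corresponding edge of the map. Let $\mu_\omega$ be the image of the resulting measure under $(\omega\alpha_1,\dots,\omega\alpha_k)$. We now compute the weight of the maps whose labels in the $i$-th face lie above a given wall.

\medskip\noindent\textbf{Corners.} A corner of the core, in a face with wall $\alpha$, carries a sequence of trees. Its total weight is the smallest non-negative solution of
\[
\hat K=K_\alpha+K_\alpha\Sigma\hat K,\qquad\Sigma(x)=2g^2\hat K(x,x).
\]
Let $\xi(x)=\omega\coth\omega(x+x_0)$, with $x_0$ fixed by $\xi(0)=\kappa$. Then $\xi'=\omega^2-\xi^2$, and $x_0$ stays bounded as $\omega\to0$. We claim that, for $x,x'>\alpha$,
\begin{equation}\label{eq:Khat}
\hat K(x,x')=\frac{e^{-\kappa|x-x'|}}{2\kappa}\,\mathsf k_\alpha(x,x'),\qquad
\mathsf k_\alpha=\frac{\big(\kappa-\xi(x\wedge x'-\alpha)\big)\big(\kappa+\xi(x\vee x'-\alpha)\big)}{\kappa^2-\omega^2}\in[0,1].
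\end{equation}

To see this, take $\alpha=0$, call $\tilde K$ the right-hand side, and put $\tilde\Sigma(x)=2g^2\tilde K(x,x)=2(\kappa^2-\xi^2)$. The functions $e^{\mp\kappa x}(\kappa\pm\xi)$ solve $u''=(\kappa^2-2\xi')u$ and have Wronskian $2\kappa(\kappa^2-\omega^2)$. By (\ref{eq:cubic}), $\kappa^2-2\xi'=\frac14-\tilde\Sigma$. So $\tilde K$ is the Dirichlet Green function of $-\partial^2+\frac14-\tilde\Sigma$, and it solves the same equation as $\hat K$. Thus $\hat K\le\tilde K$, and $\tilde K-\hat K=\hat K(\tilde\Sigma-\Sigma)\tilde K$. This gives
\[
\sup(\tilde\Sigma-\Sigma)\le\theta\sup(\tilde\Sigma-\Sigma),\qquad\theta:=\frac{g^2}{2\kappa^3}=1-\frac{\omega^2}{\kappa^2}<1,
\]
which proves the claim. We set $\mathsf k_\alpha=0$ if $x\wedge x'\le\alpha$, and $\mathsf k_{-\infty}=1$.

\medskip\noindent\textbf{Edges.} An edge of the scheme, between faces with walls $\alpha$ and $\alpha'$, has the kernel $2g^2(\mathrm{Id}+\cR)$, where
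\begin{equation}\label{eq:P}
\cR=\sum_{n\ge1}P^n,\qquad P(x,x')=\theta\,\mathsf p(x-x')\,\mathsf k_\alpha(x,x')\,\mathsf k_{\alpha'}(x,x').
\end{equation}
Here $\mathsf p(x)=\kappa e^{-2\kappa|x|}$ is a probability density of variance $\sigma^2=1/(2\kappa^2)\to6$. The following properties hold as $\omega\to0$.
\begin{itemize}
\item[(P1)] $1-\theta\sim2\sigma^2\omega^2$, and $\frac12\sigma^2\omega\sum_{n\ge1}\theta^n\mathsf p^{*n}(x)=(\frac14+o(1))e^{-2\omega|x|}$ uniformly in $x$.
\item[(P2)] Uniformly for $\omega(x-\alpha)$ in a compact subset of $(0,\infty)$,
\[
1-\mathsf k_\alpha(x,x')\le C\omega^2(1+|x-x'|)^2,\qquad\int\mathsf p(x-x')\big(1-\mathsf k_\alpha(x,x')\big)dx'\sim\frac{3\sigma^2\omega^2}{\sinh^2\omega(x-\alpha)} .
\]
\end{itemize}
For (P1), the Fourier transform shows that the sum equals $\theta\kappa^2\omega^{-1}e^{-2\omega|x|}$. For (P2), formula (\ref{eq:Khat}) gives $1-\mathsf k_\alpha\sim\omega^2\kappa^{-2}(1+\kappa|x-x'|)/\sinh^2\omega(x-\alpha)$ when $\omega|x-x'|\to0$, and the upper bound is trivial when $\omega|x-x'|$ is bounded below.

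For $A,A'\in[-\infty,\infty)$, let $\cG_{AA'}$ be the bounded Green function, on $(A\vee A',\infty)$, of
\begin{equation}\label{eq:H}
\mathcal H=-\partial_X^2+4+\frac6{\sinh^2(X-A)}+\frac6{\sinh^2(X-A')},
\end{equation}
extended by $0$. Lemma \ref{lem:green} in the appendix deduces from (P1) and (P2) that
\begin{equation}\label{eq:greenlim}
\tfrac12\sigma^2\omega\,\cR(x,x')\to\cG_{AA'}(X,X')\quad\text{when }\omega(x,x',\alpha,\alpha')\to(X,X',A,A'),\quad X,X'\ne A\vee A'.
\end{equation}

\medskip\noindent\textbf{Summation.} The weight of a scheme is an integral over one label per half-edge, with a factor $\hat K$ per corner and a factor $2g^2(\mathrm{Id}+\cR)$ per edge. The factors $\hat K$ keep the labels around a vertex within distance $O(1)$ of each other, with exponential tails. By (P1), $\cR\le C\omega^{-1}e^{-2\omega|x-x'|}$.

Expand the product, and contract the edges which carry $\mathrm{Id}$. If $\mathsf v'$ vertices and $\mathsf e'$ edges remain, the term is $O(\omega^{1-\mathsf v'-\mathsf e'})$. So only cubic schemes with $\cR$ on every edge contribute at the leading order $\omega^{1-5\chi}$. For these, integration over the relative labels at a vertex gives
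\[
(2\kappa)^{-3}\iint e^{-\kappa(|x|+|x'|+|x-x'|)}dx\,dx'=6(2\kappa)^{-5}\to54\sqrt3 ,
\]
and each edge gives $\cG/\omega$ times $4g^2/\sigma^2\to1/(18\sqrt3)$. Note that $(54\sqrt3)^2/(18\sqrt3)^3=1/(2\sqrt3)$. If no $A_i$ is zero, dominated convergence yields
\begin{equation}\label{eq:tail}
(2\sqrt3)^{\chi}\omega^{5\chi-1}\mu_\omega\Big(\prod_i(A_i,\infty)\Big)\to\frac1{6\chi}\sum_{\substack{\text{rooted cubic}\\\text{schemes}}}\int\prod_{e=uv}\cG_{A_{i(e)}A_{j(e)}}(X_u,X_v)\prod_{v\ne\text{root}}dX_v .
\end{equation}
Here $X_{\rm root}=0$, and $i(e),j(e)$ are the faces on the two sides of $e$.

The choice $A_i\equiv-\infty$ gives the total mass. The right-hand side tends to this value as all $A_i\downarrow-\infty$, and tends to $0$ as one $A_i\uparrow\infty$. Hence $(2\sqrt3)^\chi\omega^{5\chi-1}\mu_\omega$ converges weakly to a finite measure $\mu$ on $\R^k$. Regard $\varphi$ as a translation-invariant function on $\R^k$. Lemma \ref{lem:dual} then gives
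\begin{equation}\label{eq:dyson-mu}
(2\sqrt3)^\chi g^k\omega^{4\gamma}\int\varphi(T)\,C_h(T/\omega)\,dT\to\mu(\varphi).
\end{equation}

\subsection{Comparison with quadrangulations}

Miermont's bijection \cite[Theorem 4]{Mie} relates the following objects, and preserves automorphisms.
\begin{itemize}
\item Bipartite quadrangulations of genus $h$ with $n$ faces, with vertices $v_1,\dots,v_k$ and integers $\alpha_1,\dots,\alpha_k$ modulo translation. For $i\ne j$ one requires $|\alpha_i-\alpha_j|<d_{gr}(v_i,v_j)$ and $\alpha_i-\alpha_j\equiv d_{gr}(v_i,v_j)$ mod $2$, where $d_{gr}$ is the graph distance.
\item Maps of genus $h$ with $n$ edges and $k$ numbered faces, with integer labels on the vertices, modulo translation, which vary by at most $1$ along edges.
\end{itemize}
Up to translation, $\alpha_i$ is the smallest label in the $i$-th face.

Give these objects the weight $\mathsf g^n/|\mathrm{Aut}|$ with $\mathsf g<1/12$. Let $Y$ be the smaller root of $Y=1+3\mathsf gY^2$, and choose $\mathsf g$ so that
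\[
\theta:=3\mathsf gY^2=\frac3{1+2\cosh2\omega}.\qquad\text{Then}\quad1-12\mathsf g=\Big(\frac{1-\theta}{1+\theta}\Big)^2\sim\frac49\,\omega^4 .
\]
By \cite{BDG2}, rooted plane trees with positive labels and root label $x\ge1$ have total weight
\[
Y_x=Y\,\frac{u_xu_{x+3}}{u_{x+1}u_{x+2}},\qquad u_x=1-e^{-2\omega x}.
\]

Reduce to rooted schemes as before, giving the label $0$ to the root vertex. Each corner of the core carries one tree, whose weight we share equally between the two adjacent edges. An edge of the scheme then has the kernel $\cR$ of (\ref{eq:P}), now on $\Z$, with $\mathsf p$ uniform on $\{-1,0,1\}$, $\sigma^2=\frac23$, and $\mathsf k_\alpha(x,x')=\sqrt{Y_{x-\alpha}Y_{x'-\alpha}}/Y$. Vertices have weight $1$. Properties (P1) and (P2) hold, because
\[
\sum_{n\ge0}\theta^n\mathsf p^{*n}(x)=\frac{1+2\cosh2\omega}{2\sinh2\omega}\,e^{-2\omega|x|},\qquad1-\frac{Y_x}Y=\frac{e^{-2\omega x}u_1u_2}{u_{x+1}u_{x+2}}\sim\frac{2\omega^2}{\sinh^2\omega x}.
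\]
Each edge now gives $3\cG/\omega$. So (\ref{eq:tail}) holds, \emph{with the same right-hand side}, for the analogous measure $\mu'_\omega$, if $(2\sqrt3)^\chi$ is replaced by $27^{-\chi}$. Thus
\begin{equation}\label{eq:quad-mu}
27^{-\chi}\omega^{5\chi-1}\mu'_\omega(\varphi)\to\mu(\varphi).
\end{equation}

We next compute $\mu'_\omega(\varphi)$ on the side of quadrangulations. For an array $\mathsf d=(\mathsf d_{ij})_{i<j}$ of distances let
\begin{equation}\label{eq:fphi}
f_\varphi(\mathsf d)=\int\varphi(T)\,\mathbf 1\{|T_i-T_j|<\mathsf d_{ij}\text{ for all }i<j\}\,dT .
\end{equation}
This function is bounded and Lipschitz. The admissible vectors $\alpha$ are the points of a coset of $(2\Z)^{k-1}$ in a convex polytope. So $\sum_\alpha\varphi(\omega\alpha)=(2\omega)^{1-k}\big(f_\varphi(\omega d_{gr})+O(\omega)\big)$, uniformly.

There are asymptotically $\mathsf t_hn^{5(h-1)/2}12^n$ rooted bipartite quadrangulations of genus $h$ with $n$ faces, where $\mathsf t_h>0$ \cite{BC}. Each has $4n$ half-edges and $n+2-2h$ vertices. The size $n$ therefore has weight asymptotic to $\frac14\mathsf t_hn^{\gamma-1}(12\mathsf g)^n$, under which $\frac49\omega^4n$ converges in law to $\mathcal A$. By \cite{BM}, the array $\omega d_{gr}(v_i,v_j)$ converges in law to $(2\mathcal A)^{1/4}D(x_i,x_j)$. Hence
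\[
\mu'_\omega(\varphi)=(2\omega)^{1-k}\,\frac{\mathsf t_h}4\,\Gamma(\gamma)\Big(\frac9{4\omega^4}\Big)^\gamma\Big(\int\varphi\,\Psi_{h,k}+o(1)\Big).
\]
Combining this with (\ref{eq:dyson-mu}) and (\ref{eq:quad-mu}), we find $\omega^{4\gamma}\int\varphi(T)C_h(T/\omega)dT\to Z\int\varphi\,\Psi_{h,k}$, where
\begin{equation}\label{eq:Z}
Z=\frac{\mathsf t_h\Gamma(\gamma)(9/4)^\gamma}{2^{k+1}g_c^k(54\sqrt3)^\chi}=\frac12\,\mathsf t_h\Gamma(\gamma)\Big(\frac{g_c}4\Big)^k1152^{1-h}.
\end{equation}

\subsection{The normalization}

It remains to show that $\omega^{4\gamma}C_h(0)\to Z$. The number of rooted cubic maps of genus $h$ with $2n$ vertices is
\[
\mathsf c_h(n)\sim3\cdot6^{(h-1)/2}\,\mathsf t_h\,n^{5(h-1)/2}(12\sqrt3)^n,
\]
with the same constant $\mathsf t_h$ \cite{Gao,BGR}. With finitely many exceptions, a map of $\mathcal M_h(1,\dots,1)$ is obtained in a unique way from a cubic map by grafting the $k$ marked leaves successively on sides of edges. So, up to a polynomial in $g$,
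\[
C_h(0)=\sum_n\frac{\mathsf c_h(n)}{6n}\,g^{2n+k}\prod_{j=0}^{k-1}(6n+4j)\sim\frac12\,6^{(h-1)/2}\,\mathsf t_h\,(6g_c)^k\,\Gamma(\gamma)\,(24\,\omega^4)^{-\gamma}.
\]
Since $24^{5/2}6^{-1/2}=1152$, this equals $Z\omega^{-4\gamma}$. Proposition \ref{prop:cubic} is proved. \qed

\section{Dynamical constraints near a critical point}

\subsection{Preliminary computations}

Fix a critical sequence. Since $1-M$ has non-negative coefficients, $-M'$ is bounded below by a positive constant on $[b,\infty)$. So $\delta:=z_*-b\to0$, and $y(z)$ is the product of $(z_*-z)\sqrt{z-b}$ and a smooth function which stays between two positive constants on bounded subsets of $[b,\infty)$. Write $z=b+\delta\zeta$. Then
\begin{equation}\label{eq:ybar}
\omega\asymp\sqrt\delta,\qquad|y(z)|\asymp\omega\delta\,|1-\zeta|\sqrt\zeta,\qquad\frac{y(z)}{\omega\delta}\to\bar y(\zeta):=2(1-\zeta)\sqrt\zeta .
\end{equation}
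The constants in $\asymp$ and $\lesssim$ are uniform along the sequence, for bounded $z$.

For $(h,k)\ne(0,1)$ put $W_{h,k}(z;t)=\sum_\ell C_h(\ell;t)\prod_iz_i^{-\ell_i-1}$, and put $W_{0,1}=G$. By (\ref{eq:radius}) these series converge for $|z_i|>b$, and
\begin{equation}\label{eq:dom}
|W_{h,k}(z;t)|\le W_{h,k}(|z_1|,\dots,|z_k|;0).
\end{equation}
Let $c_\ell(z)=\sum_{j\ge\ell+2}g_jz^{j-2-\ell}$. It vanishes for $\ell>\nu-2$, and $c_\ell(z)\asymp1$ for $1\le\ell\le\nu-2$ and bounded $z\ge b$. Let $\Pi_i$ be the series $W_{h,k}$ with $z_i^{-\ell_i-1}$ replaced by $c_{\ell_i}(z_i)$. It is minus the polynomial part of $U'(z_i)W_{h,k}$.

Let $I$ be the set of indices with the latest time $t$. The connected form of (\ref{eq:EM}) is
\begin{equation}\label{eq:dyn}
\partial_tW_{h,k}=\sum_{i\in I}\partial_{z_i}\big(y(z_i)W_{h,k}+\Pi_i-\cS_i\big).
\end{equation}
Writing $J$ for the variables other than $z_i$, the source is
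\begin{equation}\label{eq:source}
\cS_i=W_{h-1,k+1}(z_i,z_i,J)+\sideset{}{'}\sum_{\substack{h'+h''=h\\J'\sqcup J''=J}}W_{h',|J'|+1}(z_i,J')\,W_{h'',|J''|+1}(z_i,J'')+\sum_{j\in I\setminus i}W_{h,k-1}[z_i,z_j,z_j].
\end{equation}
The prime excludes the two terms containing $G$, which have been absorbed in $y$. Both copies of $z_i$ carry the time $t$. The last term comes from case (c) of the burning step. It is a divided difference in the merged variable, which for $z,z'>b$ reads
\[
F[z,z',z']=\partial_{z'}\frac{F(z)-F(z')}{z-z'}=\int_0^1sF''\big(sz'+(1-s)z\big)ds .
\]
At equal times, Tutte's equation holds at each vertex separately:
\begin{equation}\label{eq:stat}
y(z_1)W_{h,k}+\Pi_1=\cS_1 .
\end{equation}

Every function in (\ref{eq:source}) has a smaller value of $2h+k$ than $W_{h,k}$. We shall see that $W_{h,k}$ has the size
\[
\sss:=(\omega\delta^2)^{2-2h-k}\,\delta^{-k}.
\]
If each function is replaced by its size and each derivative by $\delta^{-1}$, then every term of (\ref{eq:source}) becomes exactly $\omega\delta\sss$.

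\subsection{Equilibrium bounds}

\begin{Lemma}\label{lem:bounds}
Fix $c>0$ and $B$. At equal times, for $b+c\delta\le z_i\le B$, we have $W_{0,2}\lesssim\sss\,\zeta_1^{-3/2}\zeta_2^{-1/2}$, and for $2h+k\ge3$
\[
W_{h,k}\lesssim\sss\prod_i\zeta_i^{-3/2},\qquad\cS_1\lesssim\omega\delta\sss\,\zeta_1^{-1/2}\prod_{j\ge2}\zeta_j^{-3/2}.
\]
\end{Lemma}

\begin{proof}
Suppose that $\cS_1\lesssim\omega\delta\sss\,Q$, where $Q$ does not depend on $z_1$. Taking $z_1=z_*$ in (\ref{eq:stat}) gives the same bound for $\Pi_1$ at $z_*$. It then holds at every $z_1$, because all terms of $\Pi_1$ are non-negative and $c_\ell\asymp1$. By (\ref{eq:stat}) and (\ref{eq:ybar}), $W_{h,k}\lesssim\sss\,\zeta_1^{-3/2}Q$ for $\zeta_1\notin(\frac12,2)$. Monotonicity in $z_1$ covers the remaining interval. So it suffices to bound the sources.

For $(h,k)=(0,2)$, formula (\ref{eq:y}) gives $G''(z)\lesssim(z-b)^{-1/2}$. Hence $\cS_1=G[z_1,z_2,z_2]\lesssim(z_2-b)^{-1/2}\asymp\omega\delta\sss\,\zeta_2^{-1/2}$.

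We continue by induction on $2h+k$, for all $c$ at once. The first two terms of (\ref{eq:source}) are bounded directly, using symmetry for the factors $W_{0,2}$. The functions $W$ are completely monotone in each variable, so $W''(z)\le8(z-b)^{-2}W(\frac{z+b}2)$. The second derivative in the last term therefore decays at least like $\zeta^{-5/2}$ in the merged variable. We conclude with
\[
\big(s\zeta_j+(1-s)\zeta_1\big)^{-5/2}\lesssim(s\zeta_j)^{-3/2}\big((1-s)\zeta_1\big)^{-1/2},
\]
whose right-hand side is integrable against $s\,ds$.
\end{proof}

\subsection{Universality at the edge}

\begin{Proposition}\label{prop:edge}
Let $(h,k)\ne(0,1)$, $T\in\R^k$ and $z_i=b+\delta\zeta_i$. Then $\sss^{-1}W_{h,k}(z;T/\omega)$ converges, locally uniformly in $\zeta\in(0,\infty)^k$, to a function $\bar W_{h,k}(\zeta;T)$ which is the same for all critical sequences. In the even case, if $z_i=\eps_i(b+\delta\zeta_i)$ with signs $\eps_i$ that are not all equal, the limit is $0$.
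\end{Proposition}

\begin{proof}
By (\ref{eq:dom}) and Lemma \ref{lem:bounds}, the rescaled functions are bounded on compact subsets of $\{\mathrm{Re}\,\zeta_i>0\}$, uniformly in $T$. By Vitali's theorem, convergence on a real open set implies locally uniform convergence, with all $\zeta$-derivatives.

We use induction on $2h+k$. The rescaled sources $\cS_i/(\omega\delta\sss)$ then converge boundedly to universal limits $\bar\cS_i$. For $(0,2)$ this follows from $G=(U'-y)/2$: the source is absent at distinct times, and its limit is $-\frac12\bar y[\zeta_i,\zeta_j,\zeta_j]$ at equal times. Moreover $\partial_{z_i}\Pi_i=O(\omega\delta\sss)$, by the proof of Lemma \ref{lem:bounds} and (\ref{eq:radius}).

At equal times, subtract from (\ref{eq:stat}) its value at $z_1=z_*$. In the limit we get $\bar y(\zeta_1)\bar W_{h,k}=\bar\cS_1-\bar\cS_1|_{\zeta_1=1}$, which determines $\bar W_{h,k}$.

For general times we use a second induction, on the number of distinct times. Divided by $\omega\sss$, equation (\ref{eq:dyn}) is a linear transport equation for $\sss^{-1}W_{h,k}$. The terms $\Pi_i$ contribute $O(\delta)$, so its coefficients and source converge to those of
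\begin{equation}\label{eq:limit}
\partial_T\bar W_{h,k}=\sum_{i\in I}\partial_{\zeta_i}\big(\bar y(\zeta_i)\bar W_{h,k}-\bar\cS_i\big).
\end{equation}
Its initial value, taken when the latest time equals the next one, has a universal limit by the second induction. The solution is obtained by integrating along the forward flow of $\dot\zeta=y/(\omega\delta)$. This flow moves towards $\zeta=1$, so it preserves the intervals $[c,1/c]$. Dominated convergence completes the induction.

In the even case $y$ is odd, so the equations have the same form near $-b$. Suppose that the signs are mixed. Then each term of (\ref{eq:source}) either contains a factor with mixed signs, or is a divided difference between points at distance of order $1$. The first kind is $o(\omega\delta\sss)$ by induction. The second is $o(\omega\delta\sss)$ because it involves only one derivative. So the limiting sources vanish, and the same argument gives the limit $0$.
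\end{proof}

Equation (\ref{eq:limit}) is the connected form of the continuum loop evolution of \cite{IK,JR}.

\subsection{Proof of Theorem \ref{th:B}(i)}

Proposition \ref{prop:edge} concerns marked vertices whose degrees are of order $1/\delta$. We must return to fixed degrees. Let $f$ be a bounded Lipschitz function of the array of distances, and put
\[
C^f(\ell)=\sum_{\mm\in\mathcal M_h(\ell)}w(\mm)\,\E f\big((\omega\,d(v_i,v_j))_{i<j}\big).
\]
Define $W^f$ and $\Pi_i^f$ accordingly. Thus $C^1(\ell)=C_h(\ell;0)$, and $C^{f_\varphi}(\ell)=\int\varphi(T)C_h(\ell;T/\omega)dT$ with $f_\varphi$ as in (\ref{eq:fphi}). Let $\nn=(\omega\delta)^k\sss\asymp\omega^{-4\gamma}$.

\medskip\noindent\textbf{A. Tutte's equation with distances.} Apply the burning step with $I=\{v_1\}$, and display only the degree $\ell=\ell_1$. In case (a), the distances between marked vertices change by at most $2\tau$. The same holds in case (b) if the loop cuts off a planar piece with no other marked vertex, which we discard. All other cases have total weight $[z_1^{-\ell}]\cS_1$, the coefficient of the equal-time source. Since $\E\tau=1/\ell$,
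\[
\Big|C^f(\ell)-\sum_jg_jC^f(\ell+j-2)-2\sum_sm_sC^f(\ell-2-s)\Big|\le\frac{2\omega\,\mathrm{Lip}(f)}\ell\,C^1(\ell)+\|f\|_\infty\,[z_1^{-\ell}]\cS_1 .
\]
Multiply by $z_1^{-\ell}$ and sum. We have $\sum_\ell C^1(\ell)z_1^{-\ell}/\ell=\int_{z_1}^\infty W^1$, and the part of this integral beyond $B$ is at most $BW^1(B)$. Lemma \ref{lem:bounds} gives
\begin{equation}\label{eq:match}
\big|y(z_1)W^f+\Pi_1^f\big|\lesssim\omega\delta\sss\,\zeta_1^{-1/2}\prod_{j\ge2}\zeta_j^{-3/2},\qquad|z_i|=b+\delta\zeta_i\le B,\quad\zeta_i\ge2 .
\end{equation}
The estimate was made term by term. So we may also fix the degree $\ell_j$ of any other vertex. This amounts to taking $z_j=B$, and replaces $\zeta_j^{-3/2}$ by $\omega\delta$. The same holds with any $v_i$ in place of $v_1$.

\medskip\noindent\textbf{B. Dependence on the degrees.} In this step $a,b,M,y,c_\ell$ denote the limits along the sequence. By Lemma \ref{lem:bounds}, $|C^f(\ell)|\lesssim\nn\,r^{\sum\ell_i}$ for every $r>b$. Pass to a subsequence along which $C^f(\ell)/\nn\to u(\ell)$ for all $\ell$. Fix $\ell_2,\dots,\ell_k$. The function $\hat u(z)=\sum_{\ell_1}u(\ell)z^{-\ell_1-1}$ is analytic in $|z|>b$. Using (\ref{eq:match}) at a fixed $z_1$, where $\zeta_1\to\infty$, we see that $y\hat u$ is a polynomial of degree at most $\nu-3$. It vanishes at the zeros of $M$ in $|z|>b$, with multiplicity.

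The polynomial $1-M$ has non-negative coefficients and equals $1$ at $b$. So the $\nu-2$ zeros of $M$ lie in $|z|\ge b$, and $b$ is a simple zero. If the limiting potential is not even, then $S>0$ by (\ref{eq:RS}). The coefficient of $z$ in $1-M$ is then positive, and $b$ is the only zero on the circle $|z|=b$. In the even case the coefficient of $z^2$ is positive, and the zeros on the circle are $\pm b$.

Define $H(\ell)$ by
\[
\sum_{\ell\ge1}H(\ell)z^{-\ell-1}=\frac1{(z-b)\sqrt{(z-a)(z-b)}} .
\]
These numbers are positive, since the arcsine law has non-negative moments. Counting zeros shows that, in each variable, $u$ is a multiple of $H(\ell)$, or a combination of $H(\ell)$ and $(-1)^\ell H(\ell)$ in the even case. Hence
\begin{equation}\label{eq:u}
u(\ell)=\sum_\eps u_\eps\prod_i\eps_i^{\ell_i}H(\ell_i),
\end{equation}
where $\eps$ runs over $\{\pm\}^k$ in the even case, and is $(+,\dots,+)$ otherwise. Taking polynomial parts also gives $\sum_\ell c_\ell(z)H(\ell)=-M(z)/(z-b)$. This equals $|M'(b)|$ at $z=b$. In the even case it vanishes at $z=-b$, and $c_\ell(-z)=(-1)^\ell c_\ell(z)$. Therefore
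\begin{equation}\label{eq:extract}
\sum_\ell u(\ell)\prod_ic_{\ell_i}(\eps_ib)=|M'(b)|^k\,u_\eps .
\end{equation}

\medskip\noindent\textbf{C. Matching.} Fix $\zeta\ge2$ and take $z_i=\eps_i(b+\delta\zeta)$. Use (\ref{eq:match}) to replace $c_{\ell_i}(z_i)$ by $-y(z_i)z_i^{-\ell_i-1}$, one variable at a time. Since $|y(z_j)|\zeta^{-3/2}\lesssim\omega\delta$, this gives
\[
\sum_\ell C^f(\ell)\prod_ic_{\ell_i}(z_i)=W^f(z)\prod_i\big(-y(z_i)\big)+O(\nn\,\zeta^{-1/2}).
\]
Let $f=1$ or $f=f_\varphi$. Divide by $\nn$, pass to the limit with Proposition \ref{prop:edge} and (\ref{eq:extract}), and then let $\zeta\to\infty$. We find that $u_\eps=0$ for mixed signs, and that $\Lambda(f):=|M'(b)|^ku_{+\cdots+}$ is given by
\[
\Lambda(1)=\lim_{\zeta\to\infty}|\bar y(\zeta)|^k\,\bar W_{h,k}(\zeta,\dots,\zeta;0),\qquad
\Lambda(f_\varphi)=\lim_{\zeta\to\infty}|\bar y(\zeta)|^k\!\int\!\varphi(T)\bar W_{h,k}(\zeta,\dots,\zeta;T)\,dT .
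\]
These numbers depend neither on the subsequence nor on the critical sequence. In the even case $u(\ell)=0$ when $\sum\ell_i$ is odd, so $u_{-\cdots-}=u_{+\cdots+}$. By (\ref{eq:u}),
\begin{equation}\label{eq:final}
C^f(\ell)/\nn\to\Lambda(f)\prod_i\frac{H(\ell_i)}{|M'(b)|},
\end{equation}
with an additional factor $2$ in the even case.

The cubic potential provides a critical sequence. So Proposition \ref{prop:cubic} shows that $\Lambda(1)>0$ and $\Lambda(f_\varphi)=\Lambda(1)\int\varphi\,\Psi_{h,k}$. For every critical sequence, it follows that $C_h(\ell;0)\asymp\omega^{-4\gamma}$, and that $\Psi^\omega(T):=C_h(\ell;T/\omega)/C_h(\ell;0)$ converges to $\Psi_{h,k}$ in the sense of distributions.

\medskip\noindent\textbf{D. Pointwise convergence.} The function $\Psi^\omega(T)$ is the probability that $\omega d(v_i,v_j)>|T_i-T_j|$ for all $i\ne j$, in a map sampled proportionally to $w$. So $\Psi^\omega(T)\ge\Psi^\omega(T')$ whenever $|T_i'-T_j'|>|T_i-T_j|$ for all $i\ne j$. Such $T'$ form an open set with $T$ in its closure. Averaging over small balls in this set, and using the continuity of $\Psi_{h,k}$, we get $\liminf\Psi^\omega(T)\ge\Psi_{h,k}(T)$.

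For the upper bound let $s>0$. Take $T'$ with $|T'_i-T'_j|<|T_i-T_j|$ when $T_i\ne T_j$, and $|T'_i-T'_j|<s$ otherwise. Then
\[
\Psi^\omega(T)\le\Psi^\omega(T')+1-\Psi^\omega(s,2s,\dots,ks).
\]
Average over $T'$ in the same way, and apply the lower bound to the last term. Since $\Psi_{h,k}(0)=1$, letting $s\to0$ gives $\limsup\Psi^\omega(T)\le\Psi_{h,k}(T)$. \qed

\subsection{A detailed example: the planar covariance}

We prove Theorem \ref{th:B}(ii). Let $(h,k)=(0,2)$ and $t=t_1-t_2>0$. There is now no source, and (\ref{eq:dyn}) integrates to
\begin{equation}\label{eq:two}
y(z_1)W+\Pi_1=-\partial_t\Phi\ge0,\qquad\Phi=\int_{z_1}^\infty W,\quad z_1>b .
\end{equation}
The sign holds because (\ref{eq:C}) decreases with $t$. By the symmetry of (\ref{eq:C}), the same equation holds in the second variable.

\medskip\noindent\textbf{The cubic potential.} Fix $\ell_2=1$ and let $C(t)=C_0(1,1;t,0)$. Then $\Pi_1=gC(t)$ does not depend on $z$, so $\partial_tW=\partial_z(yW)$. Hence $(yW)(z,t)=(yW)(z_t,0)$, where $\dot z_t=y(z_t)$ and $z_0=z$. Equation (\ref{eq:stat}) gives $(yW)(z,0)=G(z)-G(z_*)$. Letting $z\to\infty$, we get $gC(t)=G(z_*)-G(z_t)$ along the trajectory which starts from infinity.

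Write $z=S+v+R/v$ with $0<v<\sqrt R$, and $\xi=\kappa-gv$. By (\ref{eq:y}) and (\ref{eq:cubic}), $gG=\kappa^2-\xi^2$, and the flow becomes $\dot\xi=\omega^2-\xi^2$ with $\xi(0)=\kappa$. This is the function $\xi$ of \S3.2, so
\begin{equation}\label{eq:cov}
C(t)=\frac{\omega^2}{g^2\sinh^2\omega(t+x_0)} .
\end{equation}
This is the dynamical counterpart of the two-point function computed in \cite{AB}.

\medskip\noindent\textbf{General potentials.} Let $C^*(t)=\sum_{\ell_1,\ell_2\le\nu-2}C_0(\ell;t,0)$. For $z>z_*$, equation (\ref{eq:two}) gives $|y|W\le\Pi_1$. In the next two displays, sum over $\ell_2\le\nu-2$ and take $b+2\delta\le z\le b+1$. By this inequality and Lemma \ref{lem:bounds},
\[
\Pi_1\asymp C^*(t),\qquad\Phi\lesssim C^*(t)(z-b)^{-1/2},\qquad|y|W\lesssim z-b,\qquad C^*(0)\lesssim1 .
\]
Integrating (\ref{eq:two}) over $[t,2t]$ therefore gives
\[
t\,C^*(2t)\lesssim t\,(z-b)+C^*(t)(z-b)^{-1/2}.
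\]
Choose $z-b=n^2/t^2$, with $n$ a large constant. Then $C^*(2t)\le O(t^{-2})+\frac18C^*(t)$ for $n\le t\le n/\sqrt{2\delta}$. By iteration and monotonicity, $C^*(T/\omega)\lesssim\omega^2$ for $T$ bounded below.

Using $|y|W\le\Pi_i$ in both variables, we obtain $W(z_1,z_2;T/\omega)\lesssim\sss\,(\zeta_1\zeta_2)^{-3/2}$ for $\zeta_i\ge2$. Integrate (\ref{eq:two}) against $\varphi\in C_c^\infty((0,\infty))$, term by term, and integrate by parts in time. This yields (\ref{eq:match}) for $f=f_\varphi$. Steps B and C now apply with $\nn=\omega^2$ and give (\ref{eq:final}). By (\ref{eq:cov}), $\Lambda(f_\varphi)=\int\varphi(T)\sinh^{-2}T\,dT$. The covariance is monotone in $t$, so the convergence is pointwise. This proves (ii), with $c=\lim H(\ell_1)H(\ell_2)/M'(b)^2$, or twice this value in the even case. \qed

\section{Appendix: a technical lemma}

We work on $\R$ with Lebesgue measure, or on $\Z$ with counting measure.

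\begin{Lemma}\label{lem:green}
Let $P$ and $\cR$ be as in (\ref{eq:P}). Assume that $\mathsf p$ is a symmetric probability density with $\mathsf p(x)\le Ce^{-c|x|}$ uniformly in $\omega$, and that its variance $\sigma^2$ has a positive limit. Assume that $\mathsf k_\alpha$ is symmetric, takes values in $[0,1]$, and vanishes for $x\wedge x'\le\alpha$. Then (P1) and (P2) imply (\ref{eq:greenlim}).
\end{Lemma}

\begin{proof}
If $X$ or $X'$ is below $A\vee A'$, both sides vanish for small $\omega$. So we work on compact subsets of $\mathcal I=(A\vee A',\infty)$. Let $P^0$ and $\cR^0$ be the kernels without walls. Then $0\le\cR\le\cR^0\le C/\omega$, and the resolvent identity reads
\[
\cR^0-\cR=Q+Q\cR^0,\qquad Q:=(\mathrm{Id}+\cR)(P^0-P).
\]
Since $(P^0-P)1\le(\mathrm{Id}-P)1$, the measure $Q(x,\cdot)$ has mass at most $1$. By (P2) and symmetry, its density is $O(1)$ when $\omega x'$ lies in a compact subset of $\mathcal I$. By (P1), $\omega\cR(x,x')$ is therefore within $o(1)$ of a uniformly Lipschitz function of $\omega x'$. The same holds in $\omega x$ by symmetry. So every subsequence has a further subsequence along which $\frac12\sigma^2\omega\cR$ converges locally uniformly to a bounded continuous kernel $\cG$ on $\mathcal I^2$.

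Let $\phi\in C_c^\infty(\mathcal I)$ and $\phi_\omega(x)=\phi(\omega x)$. Taylor's formula, (P1) and (P2) give
\[
(\mathrm{Id}-P)\phi_\omega=\tfrac12\sigma^2\omega^2(\mathcal H\phi)_\omega+r,\qquad\|r\|_\infty=o(\omega^2),\quad\|r\|_1=o(\omega),
\]
with $\mathcal H$ as in (\ref{eq:H}). Applying $\mathrm{Id}+\cR$ and passing to the limit, we get $\int\cG(X,X')\mathcal H\phi(X')dX'=\phi(X)$.

It remains to see that a bounded solution of this equation is unique. Let $u$ be bounded with $\mathcal Hu=0$. Then $|u|$ is convex and bounded. If $\mathcal I=\R$, it is constant, hence zero. Otherwise it is non-increasing. If it were positive somewhere, we would have $|u|''\ge c\,(X-A\vee A')^{-2}$ near the wall, which contradicts boundedness.
\end{proof}

\end{document}
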